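# Winner Determination in V2G Discharging Auctions: A Tight Inapproximability Exponent with Three Rates and Time-Shared Ports

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge system can meet Emergency Demand Response (EDR) goals by buying energy from Electric Vehicles (EVs) through a Vehicle-to-Grid (V2G) facility with limited ports. Minimizing the social cost of such an auction is known to be NP-hard. In this paper, we determine how well it can be approximated when every goal must be met in full. For $I$ bids, $T$ time slots, any three distinct integer discharging rates and any $\varepsilon>0$, we prove that no polynomial-time algorithm has ratio $(I+T)^{1-\varepsilon}$ unless P = NP. This holds offline and with hard deadlines, even if EVs may time-share the ports, so that scheduling the winners is a linear program. With time-sharing, ratio $I$ is achievable, so the exponent is tight. Three rates are also needed: for two fixed rates, with time-sharing, hard deadlines, integer data and no workload migration, ratio $O(\log T)$ is achievable. The proof embeds linear systems into the facility. It also shows, without the PCP theorem, that the sparsest nonnegative solution of a linear system of size $n$ is NP-hard to approximate within $n^{1-\varepsilon}$.

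**Index Terms**—Demand response, V2G, auction, hardness of approximation, sparse linear systems.

## 1 Introduction

During an EDR event, an edge computing system must cut its grid consumption by a prescribed amount in every time slot. Wang, Jiao, Zhu and Zhang [1] propose to buy the energy that workload migration cannot save from parked EVs. Each EV bids an amount of energy, a discharging rate, a deadline and a price, and at most $H$ EVs can discharge at once. They show that minimizing the social cost contains the minimum knapsack problem. They then design a polynomial-time online auction whose stated ratio depends on the numerical data.

This leaves open how good any polynomial-time auction can be. Knapsack has an approximation scheme, and many capacitated covering problems have logarithmic ratios. One may hope for a similar ratio here, at least when all bids are known in advance and an EV may use a port for part of a slot.

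Refuting this hope raises three challenges. First, time-sharing makes scheduling a linear program, so all the hardness must come from choosing the winners. Second, bids have little structure: an EV can serve any slot of an interval, and surplus energy bought for one slot tends to relieve others. Third, the standard source problems, such as sparse solutions of linear systems, come with hardness factors of only $n^{o(1)}$ [6]–[9].

Existing research on EV scheduling gives NP-hardness and constant-factor hardness in related models [3], [4], and describes storage fleets that have no port limit [2]. To our knowledge, no inapproximability bound was known for the time-shared version of the model in [1].

In this paper, we first prove an $n^{1-\varepsilon}$ hardness gap for sparse nonnegative solutions of linear systems (Theorem 1). We then show that a facility with any three distinct rates can represent any system with coefficients in $\{0,\pm1\}$ and integer right-hand sides that is solvable in the unit cube, using linearly many bids and slots (Theorem 2). We obtain the following results for auctions that meet every goal in full and may time-share the ports.

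1. With three rates, ratio $(I+T)^{1-\varepsilon}$ is NP-hard to achieve, even with hard deadlines and all numbers polynomially bounded (Theorem 3).
2. Ratio $I$ is achievable for any rates, soft deadlines and migration costs (Theorem 4).
3. With hard deadlines, integer data and no migration, a logarithmic ratio is achievable if there are at most two rates or there is a port for every EV (Theorem 5).

## 2 System Model and Problem Formulation

### 2.1 System Modeling

We use the model of [1].

**Edge System:** Slot $t\in[T]$ has an energy reduction goal $R_t$. Saving $o_t\ge0$ units by workload migration costs $M_t(o_t)\ge 0$. This is the value of the migration linear program of [1], and is $+\infty$ if the saving is impossible.

**EV Bids:** Bid $i\in[I]$ has an arrival time $t_i$, a deadline $d_i$, a rate $s_i$, and energy $s_iw_i$, which lasts for $w_i$ slots. We call $w_i$ its *duration* and $[t_i,d_i]$ its *window*. Its price is $b_i\ge0$. Staying $\tau$ slots past the deadline adds a nondecreasing penalty $g_i(\tau)$, with $g_i(0)=0$. The deadline is *hard* if $g_i(\tau)=+\infty$ for $\tau>0$.

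**Control Decisions:** The auctioneer chooses the winners $Z\subseteq[I]$, the extensions $\tau_i\in\{0,\dots,T-d_i\}$, the savings $o_t$, and the fraction $y_{it}$ of slot $t$ during which EV $i$ discharges.

### 2.2 Problem Formulation and Algorithmic Goal

**Social Cost Minimization:**

$$
\begin{aligned}
\min\quad&\sum_{i\in Z}\big(b_i+g_i(\tau_i)\big)+\sum_tM_t(o_t)&&(1)\\
\text{s.t.}\quad&y_{it}=0\ \text{ unless } i\in Z \text{ and } t_i\le t\le d_i+\tau_i,&&(1a)\\
&\textstyle\sum_i s_iy_{it}+o_t\ge R_t\quad\forall t,&&(1b)\\
&\textstyle\sum_i y_{it}\le H\quad\forall t,&&(1c)\\
&\textstyle\sum_t y_{it}\le w_i\quad\forall i.&&(1d)
\end{aligned}
$$

A schedule is *on/off* if $y_{it}\in\{0,1\}$, as in [1], and *time-shared* if $y_{it}\in[0,1]$. A time-shared schedule can be run on $H$ ports by the wrap-around rule [19].

An instance is *basic* if all deadlines are hard, there is no migration ($o_t=0$), and all $s_i,w_i,R_t$ are integers.

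**Algorithmic Goal:** We seek the best approximation ratio of a polynomial-time algorithm. Our lower bound lets the algorithm see all bids, ignore incentives and return a time-shared schedule, while the optimum is restricted to on/off schedules. It therefore applies to every polynomial-time online auction in the model of [1] that returns feasible solutions.

## 3 Reductions and Algorithms Design

### 3.1 Overview

Section 3.2 turns a formula into a linear system that has a sparse nonnegative solution only if the formula is satisfiable. Section 3.3 turns a linear system into bids, so that making a variable positive requires buying a designated bid. Section 3.4 gives the two algorithms. All proofs are in Section 4.

The *size* of a linear system is its total number of variables, equations and nonzero coefficients.

### 3.2 From Formulas to Linear Systems

Let $\Phi$ be a 3-CNF formula with $m$ variables and no repeated clause. Fix an integer $c\ge2$, and assume that $m$ is large in terms of $c$. Put

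$$B=m^c,\qquad K=(2Bm)^c,$$

and choose primes $q\in(2cmB,\,4cmB]$ and $Q\in(m^2K^2,\,2m^2K^2]$. All these numbers are polynomial in $m$.

**Sketches:** A *sketch* $\sigma$ maps binary strings of length at most $m$ to a finite set of states. It has an update rule that computes $\sigma(p\beta)$ from $|p|$, $\sigma(p)$ and the next bit $\beta$.

The *graph* of $\sigma$ has a node $(i,a)$ for each layer $0\le i\le m$ and each state $a$. For $i<m$ and each bit $\beta$, the arc $(i,a,\beta)$ leads from $(i,a)$ to the updated state in layer $i+1$. A pair of sketches is again a sketch.

Let $\Sigma$ consist of the following sketches.

- *Fingerprints.* For $r\in\mathbb F_Q$, let $h_r(p)=\sum_ip_ir^{i-1}\in\mathbb F_Q$. Two distinct strings of equal length have the same fingerprint for fewer than $m$ values of $r$.
- *Clause sketches.* For each clause, one bit records whether the partial assignment $p$ already satisfies it.
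- *Probes.* Let $\bar h_r$, for $r\in\mathbb F_q$, be the analogous fingerprints over $\mathbb F_q$. For each $r\in\mathbb F_q$ and $1\le i_1<\dots<i_c\le m$, take the sketch
$$p\mapsto\big(\bar h_r(p|_{i_1}),\dots,\bar h_r(p|_{i_c})\big),$$
where $p|_i$ is the prefix of $p$ of length $\min\{i,|p|\}$.

**The Gadget:** There is a *root* variable $\psi$. There is a flow $f^\sigma$ on the graph of each $\sigma\in\Sigma$, and a flow $f^{r,\sigma}$ on the graph of each pair $(h_r,\sigma)$. Each flow has one variable per node and one per arc. We write $f^r$ for $f^{h_r}$. The equations are as follows.

- (G1) In layer 0 of each flow, the node of the empty string has value $\psi$, and all other nodes have value 0. A node equals the sum of its outgoing arcs if $i<m$, and the sum of its incoming arcs if $i>0$.
- (G2) Each pair flow projects onto its two components:
$$\sum_{a'}f^{r,\sigma}(i,(a,a'),\beta)=f^r(i,a,\beta),\qquad \sum_{a}f^{r,\sigma}(i,(a,a'),\beta)=f^\sigma(i,a',\beta).$$
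- (G3) For each clause sketch $\sigma$, the node $(m,\text{unsatisfied})$ has value 0 in $f^\sigma$.

These equations are homogeneous and have coefficients in $\{0,\pm1\}$. For each probe $\sigma$, we call the node variables of $f^\sigma$ in layer $i_c$ *charged*. The gadget has size at most $B^D$ for a constant integer $D=D(c)$.

**Composition:** We build $D$ generations of gadgets. The first is a single gadget with root $\psi$. For each charged variable of one generation, the next generation has a fresh gadget whose root is that variable.

Finally, put $n=B^{(c+6)D}$ and add *fallback* variables $x'_1,\dots,x'_n$ with equations $\psi+x'_k=1$. Call the resulting system $S(\Phi)$.

### 3.3 From Linear Systems to Bids

Fix positive integer rates $\rho_1<\rho_2<\rho_3$, called slow, medium and fast. Let $u,v$ be the coprime positive integers such that, with $\omega=u+v$,

$$u\rho_1+v\rho_3=\omega\rho_2.\tag{2}$$

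Thus $u$ slow and $v$ fast EVs can replace $\omega$ medium EVs without changing the energy or the number of ports used.

Consider a system $Ax=e$ with coefficients in $\{0,\pm1\}$ and integer right-hand sides that has a solution in the unit cube.

**Normal Form:** Replace a variable with $k$ occurrences by copies $x^0,\dots,x^k$, and use $x^1,\dots,x^k$ for its occurrences. Give the original equations color 3. Add the equations $x^{l-1}-x^l=0$ for $l=1,\dots,k$, colored $1,2,1,2,\dots$ in order. Call $x^0$ a *key variable*.

Now every variable is in at most one equation of each color, and key variables occur only in color 1. Number the variables $x_1,\dots,x_N$. The number $N$ is linear in the size of the system.

**Slots:** Variable $x_j$ receives six slots $(j,k,l)$, where $k,l\in\{1,2,3\}$ and $k\ne l$. The *color* of this slot is the remaining element of $\{1,2,3\}$. The slot is *positive* if $l\equiv k+1\pmod 3$, and *negative* otherwise. Each slot will carry a number $z_t$, intended to be

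$$z_t=x_j\ \text{ on positive slots},\qquad z_t=1-x_j\ \text{ on negative slots}.\tag{3}$$

**Heights:** Put $\alpha_{jk}=j+kN$, except that $\alpha_{j1}=0$ for key variables. Put $\gamma_{jk}=\alpha_{jk}+2(N-j)+1$. Slot $t=(j,k,l)$ has *slow height* $\alpha_t=\alpha_{jk}$ and *fast height* $\gamma_t=\gamma_{jl}$.

The nonzero $\alpha_{jk}$ are distinct and at most $4N$. The $\gamma_{jk}$ are distinct and lie in $[1,5N]$: they equal $(k+2)N-j+1>2N$ when $\alpha_{jk}\neq0$, and $2(N-j)+1<2N$ otherwise.

So each fast height, and each nonzero slow height, is shared by exactly two slots, one positive and one negative. For a variable that is not a key, these shared heights link its slots in the cycle

$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).\tag{4}$$

For a key variable, the link between $(1,2)$ and $(1,3)$ is missing, and a path through all six slots remains.

**Blocks:** We partition the slots into blocks $E$, each with an integer *target* $c_E$.

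- An equation of color $k$ gives two blocks, formed from the color-$k$ slots of its variables. The first takes the positive slot of each variable with coefficient $+1$ and the negative slot of each variable with coefficient $-1$. Its target $c_E$ is the right-hand side plus the number of coefficients $-1$. The second takes the other slots and has target $|E|-c_E$.
- If $x_j$ is in no equation of color $k$, its two slots of color $k$ form a block with target 1.

Under (3), the system is equivalent to

$$\sum_{t\in E}z_t=c_E\quad\text{for all blocks }E.\tag{5}$$

Since it has a solution in the unit cube, $0\le c_E\le|E|$.

The sum $\alpha_t+\gamma_t$ is constant on each block. Indeed, for $t=(j,k,l)$ it equals $\alpha_{jk}+\alpha_{jl}+2(N-j)+1$. This is symmetric in $k$ and $l$, which settles blocks of the second kind. In blocks of the first kind, both $\alpha_{jk}$ and $\alpha_{jl}$ are nonzero, so the sum is $(k+l+2)N+1$ and depends only on the color.

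Arrange the $T=6N$ slots in time so that each block is an interval and $\alpha_t+\gamma_t$ is nondecreasing.

**Bids:** Set $H=10\omega N$. All deadlines are hard. There are four kinds of bids.

- *Level bids.* For each level $h\in[5N]$, there are $\omega$ slow and $\omega$ fast bids with window $[1,T]$. The slow ones have duration $|\{t:\alpha_t>h\}|$, and $u$ of them get one extra slot of duration if $h$ is a slow height. The fast ones have duration $|\{t:\gamma_t>h\}|$, and $v$ of them get one extra slot if $h$ is a fast height.
- *Block bids.* Each block $E$ has $\omega$ medium bids with window $E$ and duration $|E|-c_E$.
- *Single-slot bids.* Each slot with $\alpha_t=0$ has $u$ slow bids with window $\{t\}$ and duration 1. For a key variable $x_j$, those at the positive slot $(j,1,2)$ are its *key bids*.
- *Fillers.* These are medium bids whose duration equals their window length. The number of filler windows containing slot $t$ is
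$$\phi_t=H-\omega-\omega(\alpha_t-1)^+-\omega(\gamma_t-1)\ \ge 0.$$

Since $\alpha_t+\gamma_t$ is nondecreasing, $\phi_t$ rises by at most $\omega$ per slot. Hence $\phi_1+\sum_{t>1}(\phi_t-\phi_{t-1})^+\le16\omega N$ fillers suffice. Bids of duration 0 do nothing and may be deleted.

**Goals:** There is no migration, and

$$R_t=\rho_1\omega(\alpha_t-1)^++\rho_3\omega(\gamma_t-1)+\rho_2(\phi_t+\omega).\tag{6}$$

The instance is basic, and $I$, $T$, $H$ and all $w_i$ and $R_t$ are $O(N)$.

### 3.4 Algorithms for Winner Determination

**Algorithm 1 (any instance).** Try each threshold $\theta$ among 0 and the finite values $b_i+g_i(\tau)$. Accept every bid with $b_i\le\theta$, with the longest extension such that $b_i+g_i(\tau_i)\le\theta$. Find a time-shared schedule of least migration cost by linear programming. Return the cheapest feasible solution found.

**Algorithm 2 (basic instances with at most two rates, or with $H\ge I$).** If there are exactly two rates $\rho_1<\rho_2$, put

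$$F_t=\frac{\rho_2\,(R_t-\rho_1H)^+}{\rho_2-\rho_1}.$$

Otherwise put $F_t=0$. Build the following network.

- Slot $t$ has two nodes $t'$ and $t''$, joined to the sink with capacities $F_t$ and $R_t-F_t$. There is an arc $t'\to t''$ of unlimited capacity.
- Bid $i$ is a source with supply $s_iw_i$. For each $t$ in its window, it has an arc of capacity $s_i$. This arc goes to $t'$ if $s_i$ is the largest rate $s_{\max}$, and to $t''$ otherwise.

Let $\mathrm{val}(Z)$ be the maximum flow from the sources in $Z$. Starting from $Z=\emptyset$, add the bid with the least price per unit increase of $\mathrm{val}$, until $\mathrm{val}(Z)=\sum_tR_t$. Schedule $Z$ by linear programming.

## 4 Theoretical Analysis

### 4.1 The Sparsity Gap

We first show that a fractional solution of the gadget follows a set of actual partial assignments for as long as that set is small. We then show that a large set makes many charged variables positive.

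**Lemma 1.** *Take a nonnegative solution of the gadget with $\psi>0$. There are $\ell\in[m]$ and a nonempty set $P\subseteq\{0,1\}^\ell$, with $\ell=m$ or $|P|>K$, such that the node $(\ell,\sigma(p))$ is positive in $f^\sigma$ for all $\sigma\in\Sigma$ and $p\in P$.*

*Proof.* We construct nonempty sets $P_i\subseteq\{0,1\}^i$ and sets $G_i\subseteq\mathbb F_Q$ with $|G_i|\ge Q-imK^2>0$. The invariant is that, for all $r\in G_i$ and $\sigma\in\Sigma$,

$$\text{the positive states of }f^{r,\sigma}\text{ in layer }i\text{ are exactly }\{(h_r(p),\sigma(p)):p\in P_i\}.\tag{7}$$

By (G1), this holds for $i=0$, with $P_0$ consisting of the empty string and $G_0=\mathbb F_Q$.

Suppose $i<m$ and $|P_i|\le K$. Let $G_{i+1}$ be the set of $r\in G_i$ for which $h_r$ is injective on $P_i$. This removes at most $mK^2$ values.

Fix $r\in G_{i+1}$, $p\in P_i$ and a bit $\beta$. By (7) and injectivity, $(h_r(p),\sigma(p))$ is the only positive state of $f^{r,\sigma}$ in layer $i$ whose first coordinate is $h_r(p)$. Arcs leaving a node of value 0 have value 0. So the first equation of (G2) gives

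$$f^{r,\sigma}\big(i,(h_r(p),\sigma(p)),\beta\big)=f^r(i,h_r(p),\beta)\qquad\forall\sigma\in\Sigma.\tag{8}$$

Now take $\sigma=h_{r'}$ with $r'\in G_{i+1}$. The same argument for the second coordinate shows that the left side of (8) equals $f^{r'}(i,h_{r'}(p),\beta)$. Hence the value in (8) depends on neither $r\in G_{i+1}$ nor $\sigma$.

Let $P_{i+1}$ be the set of strings $p\beta$ for which this value is positive. It is nonempty because $\psi>0$. The positive arcs of $f^{r,\sigma}$ leaving layer $i$ are exactly the arcs of these strings. Taking their heads gives (7) for $i+1$.

Stop at the first $\ell$ with $\ell=m$ or $|P_\ell|>K$, and put $P=P_\ell$. Clearly $\ell\ge1$. For $p\in P$ and $r\in G_\ell$, the last arc of $p$ is positive in $f^{r,\sigma}$. By (G2), it projects to a positive arc of $f^\sigma$ with head $(\ell,\sigma(p))$. □

**Lemma 2.** *If $P\subseteq\{0,1\}^\ell$, $\ell\le m$ and $|P|\ge K$, then some probe with $i_c=\ell$ takes at least $B^c/2$ values on $P$.*

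*Proof.* We find lengths $0\le i_0<\dots<i_c=\ell$ and sets $X_k\subseteq\{0,1\}^{i_k}$ with $|X_k|\ge(2Bm)^k$, such that each member of $X_{k-1}$ has at least $B$ extensions in $X_k$. Start with $X_c=P$.

Given $X_k$ with $k\ge1$, call a string *heavy* if at least $B$ members of $X_k$ extend it. The empty string is heavy, and the members of $X_k$ are not. Map each member to its longest heavy prefix. A heavy string receives fewer than $2B$ members, because each of them extends a one-bit extension of it that is not heavy.

So there are at least $|X_k|/(2B)$ heavy strings. At least $|X_k|/(2Bm)$ of them have a common length $i_{k-1}<i_k$, and these form $X_{k-1}$.

Choose one string in $X_0$, then $B$ of its extensions in $X_1$, then $B$ extensions of each of those in $X_2$, and so on. This gives a $B$-ary tree with $B^c$ leaves, all in $P$.

Pick $r\in\mathbb F_q$ uniformly at random. Call a leaf $p$ *isolated* if, for every $k\in[c]$, the value $\bar h_r(p|_{i_k})$ differs from the values of $\bar h_r$ on all siblings of $p|_{i_k}$. By the union bound, a leaf fails to be isolated with probability at most $cBm/q\le1/2$. Thus some $r$ isolates at least $B^c/2$ leaves.

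Two distinct leaves have sibling ancestors at some depth $k$. Hence the probe $(r;i_1,\dots,i_c)$ takes distinct values on the isolated leaves. □

**Theorem 1.** *For every $\delta>0$ there is a constant $c$ for which the following holds. The system $S(\Phi)$ is computable in polynomial time, has size $O(n)$, has all coefficients and right-hand sides in $\{0,\pm1\}$, and has a 0/1 solution. Moreover:*

1. *If $\Phi$ is satisfiable, some 0/1 solution has at most $n^\delta$ nonzero entries.*
2. *If $\Phi$ is unsatisfiable, every nonnegative real solution has at least $n^{1-\delta}$ nonzero entries.*

*Proof.* Choose $c\ge2$ with $7/(c+6)\le\delta$.

**Size:** For large $m$, there are at most $qm^c\le B^3$ probes. So a gadget has at most $B^3q^c\le B^{c+5}$ charged variables. The $D$ generations contain at most $B^{(c+5)D}$ gadgets, of total size at most $n$. The fallback adds $O(n)$. Setting the fallback variables to 1 and all others to 0 gives a solution.

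**Completeness:** Call a gadget *active* if its root is 1, and set the first root to 1. In each active gadget, send every flow along the path of a satisfying assignment. Set all remaining variables to 0.

All equations hold. An active gadget has one positive charged variable per probe, so at most $B^{3D}$ gadgets are active. The number of nonzero entries is at most $B^{4D}\le n^\delta$.

**Soundness:** Let $\Phi$ be unsatisfiable, and apply Lemma 1 to any gadget with a positive root. If $\ell=m$, then (G3) makes every $p\in P$ satisfy every clause, which is impossible. So $|P|>K$. By Lemmas 1 and 2, the gadget has at least $B^c/2\ge B^{c-1}$ positive charged variables.

If the first root is positive, induction over the generations gives at least $B^{(c-1)D}\ge n^{1-\delta}$ positive variables. Otherwise all $n$ fallback variables equal 1. □

### 4.2 Correctness of the Embedding

**Theorem 2.** *Fix three distinct positive integer rates, and let $Ax=e$ be as in Section 3.3. For a schedule of the constructed instance, give each original variable the value*

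$$\frac1u\sum_{i\ \text{a key bid of that variable}}\ \sum_t y_{it}.$$

*This maps the feasible time-shared schedules onto the solutions of $Ax=e$ in the unit cube. It maps the feasible on/off schedules onto the 0/1 solutions.*

*Proof.* A rejected bid behaves like an accepted bid that never discharges, so we may assume that all bids are accepted.

At slot $t$, call the following bids *pinned*: the slow level bids with $h<\alpha_t$, the fast level bids with $h<\gamma_t$, and the fillers present. By the choice of $\phi_t$ and by (6), running them for the whole slot leaves $\omega$ ports and a goal of $\omega\rho_2$.

**From solutions to schedules:** Given a solution $x$ in the unit cube, define $z_t$ by (3). At slot $t$, run:

- every pinned bid for the whole slot;
- for a fraction $z_t$, the $u$ slow bids of level $\alpha_t$ that have an extra slot, or the $u$ single-slot bids if $\alpha_t=0$;
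- for a fraction $z_t$, the $v$ fast bids of level $\gamma_t$ that have an extra slot;
- for a fraction $1-z_t$, the $\omega$ block bids present.

By (2), constraints (1b) and (1c) hold with equality. The two slots sharing a height have opposite signs, so each level bid uses exactly its duration. By (5), so does each block bid. The schedule is therefore feasible and maps to $x$. It is on/off if $x$ is a 0/1 vector.

**A dual certificate:** For each slot, let $\pi_t(s)=\mu_ts-\nu_t$ be the affine function with

$$\pi_t(\rho_1)=\frac{\alpha_t}{u},\qquad\pi_t(\rho_3)=\frac{\gamma_t+\Lambda}{v}.$$

Choose the constant $\Lambda>0$ so large that $\pi_t(\rho_3)/\rho_3>\pi_t(\rho_1)/\rho_1$ for all $t$. Then $\mu_t>0$ and $\nu_t>0$. By (2),

$$\pi_t(\rho_2)=\frac{\alpha_t+\gamma_t+\Lambda}{\omega},$$

which is positive and constant on each block.

Give each bid a threshold $\lambda_i\ge0$ as follows.

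| Bid | Threshold $\lambda_i$ |
|---|---|
| Slow bid of level $h$ | $h/u$ |
| Fast bid of level $h$ | $(h+\Lambda)/v$ |
| Bid of block $E$ | the value of $\pi_t(\rho_2)$ on $E$ |
| Single-slot bid or filler | $0$ |

Every feasible time-shared schedule satisfies

$$\sum_t(\mu_tR_t-\nu_tH)\ \le\ \sum_{i,t}\pi_t(s_i)y_{it}\ \le\ \sum_i\Big(\lambda_iw_i+\sum_{t=t_i}^{d_i}\big(\pi_t(s_i)-\lambda_i\big)^+\Big).\tag{9}$$

The first inequality uses (1b) and (1c). The second uses (1d) and $0\le y_{it}\le1$. Both are equalities if and only if all of the following hold.

- (C1) Constraints (1b) and (1c) are tight in every slot.
- (C2) Within the window of bid $i$, we have $y_{it}=1$ when $\pi_t(s_i)>\lambda_i$, and $y_{it}=0$ when $\pi_t(s_i)<\lambda_i$.
- (C3) Constraint (1d) is tight whenever $\lambda_i>0$.

Among the bids present at $t$, those with $\pi_t(s_i)>\lambda_i$ are exactly the pinned ones. The other bids run in the schedule above have $\pi_t(s_i)=\lambda_i$. So that schedule satisfies (C1)–(C3).

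Such a schedule exists, because the system has a solution in the unit cube. Hence the two outer sums in (9) are equal. They do not depend on $y$, so *every* feasible schedule satisfies (C1)–(C3).

**From schedules to solutions:** Take any feasible time-shared schedule. Let $\xi_t,\eta_t,\zeta_t$ be the total discharging times at slot $t$ of the slow, medium and fast bids with $\pi_t(s_i)=\lambda_i$. By (C1) and (C2),

$$\xi_t+\eta_t+\zeta_t=\omega,\qquad\rho_1\xi_t+\rho_2\eta_t+\rho_3\zeta_t=\omega\rho_2.$$

By (2), it follows that $(\xi_t,\eta_t,\zeta_t)=(uz_t,\ \omega(1-z_t),\ vz_t)$ for some $z_t\in[0,1]$.

Let slots $t$ and $\tilde t$ share a nonzero slow height $h$. By (C2) and (C3), the slow bids of level $h$ discharge for a total time $u$ in these two slots. Hence $z_t+z_{\tilde t}=1$. The same argument applies to a shared fast height.

These links connect the six slots of each variable as in (4), with alternating signs. So (3) holds for some $x$ in the unit cube. Condition (C3) for the block bids gives (5), so $x$ solves the system. The key bids of a key variable $x_j$ discharge for a total time $\xi_{(j,1,2)}=ux_j$, so the schedule maps to this solution.

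Finally, if the schedule is on/off, then $uz_t$ and $vz_t$ are integers. Since $u$ and $v$ are coprime, $z_t\in\{0,1\}$. □

The key bids have threshold 0 and contribute nothing to (9). This is why buying more of them creates no surplus that could disturb the encoded equations.

### 4.3 Inapproximability

**Theorem 3.** *Fix any three distinct positive integer rates and any $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds a feasible time-shared solution whose social cost is at most $(I+T)^{1-\varepsilon}$ times the on/off optimum. This holds on basic instances with these rates that have a feasible on/off schedule, prices in $\{1,I\}$, and polynomially bounded data.*

*Proof.* Apply Theorem 1 with $\delta=\varepsilon/3$, and embed $S(\Phi)$ by Theorem 2. Then $I+T=O(n)$, and a feasible on/off schedule exists. Give the key bids price $I$ and all other bids price 1.

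If $\Phi$ is satisfiable, take a 0/1 solution with at most $n^\delta$ nonzero entries. Its on/off schedule uses at most $un^\delta$ key bids. Rejecting the other key bids gives social cost at most $I(1+un^\delta)$.

If $\Phi$ is unsatisfiable, every feasible time-shared schedule maps to a solution with at least $n^{1-\delta}$ positive variables. Each of these needs an accepted key bid of its own. So the social cost is at least $In^{1-\delta}$.

The ratio of the two bounds is at least $n^{1-2\delta}/(u+1)$, which exceeds $(I+T)^{1-\varepsilon}$ for large $n$. An algorithm with the stated guarantee would therefore decide 3-SAT. □

**Corollary 1.** *For any three distinct positive integer rates, deciding whether a basic instance has a feasible on/off schedule is strongly NP-complete.*

*Proof.* Membership in NP is clear. Write an Exact Cover instance as $Ax=\mathbf 1$. If this system has no solution in the unit cube, which linear programming detects, the answer is no. Otherwise apply Theorem 2. □

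### 4.4 Approximation Ratios

Both ratios below are measured against the time-shared optimum, which is at most the on/off optimum.

**Theorem 4.** *On every feasible instance, Algorithm 1 runs in polynomial time and returns a time-shared solution with ratio at most $I$.*

*Proof.* The algorithm solves at most $IT+1$ linear programs. Let $\theta$ be the largest value $b_i+g_i(\tau_i)$ among the winners of an optimal solution, or 0 if it has none.

At this threshold, the algorithm accepts all those winners with extensions at least as long. Its migration cost is thus at most the migration cost $M^*$ of the optimal solution. Its total cost is at most $I\theta+M^*$, while the optimum is at least $\theta+M^*$. □

**Theorem 5.** *On feasible basic instances with at most two rates, or with $H\ge I$, Algorithm 2 runs in polynomial time and returns a time-shared solution with ratio at most $1+\ln(s_{\max}^2T)$.*

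*Proof.* Feasibility gives $R_t\le s_{\max}H$, and hence $F_t\le R_t$. We claim that $Z$ has a feasible schedule if and only if $\mathrm{val}(Z)=\sum_tR_t$.

Suppose first that the number of rates is not two. Then $F_t=0$, and a flow of this value is a schedule that meets the goals exactly. It satisfies (1c), either because $H\ge I$ or because there is one rate and $R_t\le s_{\max}H$. Conversely, any feasible schedule can be trimmed to such a flow.

Suppose now that there are two rates. Let $Y_1$ and $Y_2$ be the total discharging times at the two rates in slot $t$. After trimming, we may assume $\rho_1Y_1+\rho_2Y_2=R_t$. Then

$$Y_1+Y_2\le H\iff(\rho_2-\rho_1)Y_2\ge R_t-\rho_1H\iff\rho_2Y_2\ge F_t.$$

The last condition is exactly what the two nodes of slot $t$ enforce. This proves the claim.

The maximum flow value is a monotone submodular function of the set of sources [18]. After multiplying by $\rho_2-\rho_1$ in the two-rate case, $\mathrm{val}$ is integer-valued and at most $s_{\max}^2T$ on singletons.

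Wolsey [17] proves the following for an integer-valued monotone submodular function $f$ with $f(\emptyset)=0$: the greedy algorithm reaches the maximum value of $f$ at cost at most $1+\ln\max_if(\{i\})$ times the least possible. This gives the stated ratio. □

## 5 Implications and Limitations

**Room for Improvement:** Theorems 3 and 4 show that, unless P = NP, the best polynomial-time ratio with time-sharing has exponent exactly 1 in the number of bids. In particular, no polynomial-time auction that meets the goals has a ratio polylogarithmic in $I$, $T$, $H$, the goals and the bid prices. Giving up truthfulness or online operation does not help.

**Source of the Hardness:** By Theorem 5, the lower bound on basic instances needs both the port limit and a third rate.

**Feasibility:** Theorem 2 of [1] states that its auction returns a feasible solution in polynomial time. By Corollary 1, unless P = NP, such a statement needs an assumption beyond the existence of a feasible solution. One sufficient assumption is that migration can absorb whatever the EVs leave.

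**Limitations:** Theorem 3 requires every goal to be met in full. It remains true when any shortfall can be absorbed by migration at a sufficiently large uniform price with polynomially many bits. Indeed, if a set of winners cannot meet the goals, its least total shortfall is the positive optimum of a linear program with integer data of polynomial size, and so is at least $2^{-\mathrm{poly}(n)}$. We do not prove the bound when shortfalls are tolerated, or when they can be absorbed at a polynomially bounded price. Nor do we claim that the logarithm in Theorem 5 is tight.

## 6 Related Work

The closest work is Wang *et al.* [1], which introduces the model and shows NP-hardness through minimum knapsack. Hajiesmaili *et al.* [5] design online algorithms for selecting storage devices for demand response. Angeli *et al.* [2] characterize the demands that a fleet with availability windows and no port limit can serve. De Weerdt *et al.* [3] classify the complexity of charging problems, and Khodabakhsh *et al.* [4] prove constant-factor hardness for a different discharging model. None of these gives a polynomial lower bound for a model in which scheduling is a linear program.

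For sparse solutions of real linear systems and the related minimum monotone satisfying assignment problem, the earlier hardness factors that we know under standard worst-case assumptions are $n^{o(1)}$ [6]–[9]. Umans [10] obtains polynomial factors for a variant of the latter problem by using dispersers. Our probes play the role of his dispersers, and Lemma 2 adapts the block-source idea from randomness extraction [12]. Barto and Kozik [11] prove PCP-free gap theorems in which short lists of local assignments force satisfiability. Encoding an assignment by indicator tables of polynomial evaluations also appears in the recent polynomial-factor hardness of the closest vector problem [13], which works in characteristic two. Polynomial fingerprints and gap amplification by self-composition are standard.

Theorem 2 follows the tradition of universality results for two-commodity flow [14] and three-way transportation [15]. The six-slot cycle is the hexagonal switching configuration familiar from discrete tomography in three directions; see [16] for hardness in that setting.

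Our work adds two ingredients. First, Lemma 1 recovers actual assignments from pairwise consistent nonnegative flows, one bit at a time. Second, Theorem 2 enforces arbitrary equations using only time windows, three rates and one port limit, with linear overhead. Theorems 4 and 5 use standard methods and serve to show that the lower bound is sharp.

## 7 Conclusion and Future Work

We have determined the approximability exponent of winner determination in V2G discharging auctions with time-shared ports and goals that must be met in full. With three rates, no polynomial-time algorithm improves on a simple threshold rule by a polynomial factor, unless P = NP. With two fixed rates, basic instances admit a logarithmic ratio.

Two questions remain. One is the best ratio when a small shortfall is tolerated. The other is whether one or two rates admit a constant ratio.

## References

[1] F. Wang, L. Jiao, K. Zhu, and L. Zhang, "Online edge computing demand response via deadline-aware V2G discharging auctions," *IEEE Transactions on Mobile Computing*, doi:10.1109/TMC.2022.3208420.

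[2] D. Angeli, Z. Dong, and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659, 2022.

[3] M. de Weerdt, M. Albert, and V. Conitzer, "Complexity of scheduling charging in the smart grid," arXiv:1709.07480, 2017.

[4] A. Khodabakhsh, O. Papadigenopoulos, J. Matuschke, J. Horn, E. Nikolova, and E. Pountourakis, "Electric vehicle valet," arXiv:1811.06184, 2018.

[5] M. H. Hajiesmaili, M. Chen, E. Mallada, and C.-K. Chau, "Crowd-sourced storage-assisted demand response in microgrids," in *ACM e-Energy*, 2017.

[6] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences*, vol. 54, 1997.

[7] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoretical Computer Science*, vol. 209, 1998.

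[8] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, vol. 89, 2004.

[9] S. Hirahara, "NP-hardness of learning programs and partial MCSP," in *IEEE FOCS*, 2022.

[10] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *IEEE FOCS*, 1999.

[11] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *ACM-SIAM SODA*, 2022.

[12] N. Nisan and D. Zuckerman, "Randomness is linear in space," *Journal of Computer and System Sciences*, vol. 52, 1996.

[13] OpenAI, "Ten advances in mathematics and theoretical computer science," chapter on the closest vector problem, preprint, 2026.

[14] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, 1978.

[15] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization*, vol. 17, 2006.

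[16] R. J. Gardner, P. Gritzmann, and D. Prangenberg, "On the computational complexity of reconstructing lattice sets from their X-rays," *Discrete Mathematics*, vol. 202, 1999.

[17] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[18] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, 1974.

[19] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.
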